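# One displacement field in incompressible elasticity imaging: nonuniqueness for every plane load and exact recovery of inclusions by a convex problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work asks whether convex modified output least squares identifies the true shear modulus of an incompressible body from one interior displacement field when the pressure is not measured. In the plane, the data alone do not suffice, even if all boundary forces are known. For every load that strains a homogeneous body, we construct moduli of any finite smoothness, equal to the background outside a small disc, that give the same displacement and boundary tractions while the stiffness of a small encapsulated core runs through a prescribed range. We then show, in two and three dimensions and without boundary data, that total variation selects the true modulus up to scale if it consists of stiff constant inclusions in a uniform background and the strain jumps almost everywhere on their boundaries. For smooth interior interfaces with nondegenerate shear, which holds for generic loads, we prove a Lipschitz estimate in $L^1$. It yields the optimal rate for noise in the energy norm and a finite element error bound that needs no discrete inf-sup condition.

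Keywords: saddle point problems, parameter identification, nonuniqueness, modified output least squares, total variation, elasticity imaging

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. Put $V:=H^1_0(\Omega)^d$, $Q:=L^2(\Omega)$, $L:=\{v\in V:\operatorname{div}v=0\}$, and
$$a(\ell,u,v):=\int_\Omega 2\ell\,\epsilon(u):\epsilon(v),\qquad b(v,q):=\int_\Omega q\operatorname{div}v,$$
where $\epsilon(u)$ is the symmetric gradient. In the absence of body forces, the displacement $u\in H^1(\Omega)^d$ and pressure $p\in Q$ of an incompressible body with shear modulus $\mu$ satisfy
$$a(\mu,u,v)+b(v,p)=0\quad\text{for every }v\in V,\tag{1.1a}$$
$$b(u,q)=0\quad\text{for every }q\in Q.\tag{1.1b}$$
The stress is $\sigma=2\mu\epsilon(u)+pI$. Elasticity imaging measures $u$ but not $p$, and seeks $\mu$. We say that a modulus $\ell$ *fits* $u$ if $a(\ell,u,v)=0$ for every $v\in L$.

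Jadamba, Khan, Richards and Sama [1] approached this problem through convex modified output least-squares (MOLS) functionals for nearly incompressible bodies. They proved convergence to a minimizer of the incompressible functional and, using total variation, located an inclusion in a tissue phantom. Their theory does not say whether the limit is the true modulus. They also asked for a method that identifies the unknown boundary conditions.

Earlier work gives reasons for both hope and doubt. When the other Lamé coefficient is finite and known, one nonrigid displacement determines a regular shear modulus with known boundary values [2]. Discontinuous moduli are treated in [3] under an invertibility condition on the strain. In the incompressible plane problem, however, $\mu$ solves a hyperbolic equation, and one field without boundary data leaves arbitrary functions undetermined [4]. The established remedy is to measure more fields [5, 6]; see also the linearized analysis in [7]. The method of characteristics suggests that complete boundary information should be another remedy.

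Our first result, theorem 2.1, shows that it is not. For every nontrivial plane load there are $C^N$ moduli, equal to one outside an arbitrarily small disc, that have the same displacement and boundary tractions although a small core is soft, healthy or hard. Thus the uniqueness of [2] is lost in the incompressible limit, and no choice of a single experiment restores it for all moduli. The core is hidden by a capsule of high contrast whose principal strain lines are closed.

Our other results explain why the computation in [1] can nevertheless succeed. Among all moduli $\ell\ge1$ that fit $u$, the true one has the least total variation if it consists of constant inclusions in a background of modulus one and the strain jumps almost everywhere on their boundaries (theorem 3.1). The bound $\ell\ge 1$ only fixes the scale. No boundary condition is needed, and the tractions are recovered up to a constant pressure (theorem 5.1). For smooth interior interfaces with nondegenerate shear, the selection is Lipschitz stable (theorem 4.1) and comes with error estimates (theorem 5.2).

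The closest precedent for this selection is the work of Bredies and Vicente [8], where total variation recovers a piecewise constant function from its image under a differential operator with unknown boundary conditions. Exact recovery from finitely many Fourier coefficients, with an $L^1$ error of the order of the square root of the noise norm, is proved in [9] for axis-parallel edges. The stability results in [10, 11] assume source conditions, which we do not.

The paper has six sections. Section 2 proves nonuniqueness, section 3 exact recovery, and section 4 stability. Section 5 applies these results to MOLS and its discretization, and section 6 lists open questions. We freely use elliptic regularity for the Stokes system, including smoothness from each side up to a smooth interface between constant moduli [12].

## 2. Nonuniqueness for every load

In this section $d=2$. A *load* prescribes $u$ on a part of $\partial\Omega$ of positive length and $\sigma n$ on the rest, which may be empty. It is *nontrivial* if its solution $u_0$ for $\mu=1$ is not a rigid motion.

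**Theorem 2.1.** *Fix a nontrivial load, a disc $U\subset\Omega$, an integer $N\ge1$ and a number $K>1$. There are a nonempty open convex set $D\subset U$, a displacement $u$, and positive moduli $\mu_c\in C^N(\overline\Omega)$, $1/K\le c\le K$, depending affinely on $c$, such that*
$$\mu_c=1\ \text{ outside }U,\qquad \mu_c=c\ \text{ in }D,$$
*and $u$ solves the boundary value problem for every $\mu_c$. The stress outside $U$, and hence the traction on all of $\partial\Omega$, is independent of $c$.*

### 2.1. Potentials

Identify $x$ with $x_1+ix_2$ and let $\partial,\bar\partial$ be the Wirtinger derivatives. Locally $u=(\partial_2\psi,-\partial_1\psi)$ and $\sigma=\operatorname{cof}D^2\Phi$ for real potentials $\psi,\Phi$, and (1.1) becomes
$$\bar\partial^2\Phi=2i\mu\,\bar\partial^2\psi.\tag{2.1}$$
The real kernel of $\bar\partial^2$ is $\mathcal T:=\operatorname{span}\{1,x_1,x_2,|x|^2\}$. Adding its elements to the potentials adds a rigid motion and a constant pressure.

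The *defect* of a pair $(\Phi,\psi)\in H^2\times H^2$ is $\int\mu^{-1}|\bar\partial^2\Phi-2i\mu\bar\partial^2\psi|^2$. It depends only on stress and strain, so the potentials need only exist locally. If the pair satisfies the same boundary conditions as a solution $(\Phi^*,\psi^*)$, integration by parts gives the Prager–Synge identity [13]
$$\text{defect}=\int\mu^{-1}|\bar\partial^2(\Phi-\Phi^*)|^2+4\mu|\bar\partial^2(\psi-\psi^*)|^2.\tag{2.2}$$

On a smooth bounded domain, Nečas' inequality $\|f\|_{H^m}\le C(\|\nabla f\|_{H^{m-1}}+\|f\|_{H^{m-1}})$ holds for every integer $m$, and finiteness of the right side implies $f\in H^m$ [14]. Every third derivative of a real $f$ is a combination of first derivatives of $\bar\partial^2f$ and its conjugate. Three applications therefore give
$$\|f\|_{H^m}\le C\big(\|\bar\partial^2f\|_{H^{m-2}}+\|f\|_{H^{m-1}}\big).\tag{2.3}$$
By compactness, also $\|f\|_{H^2/\mathcal T}\le C\|\bar\partial^2f\|_{L^2}$.

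### 2.2. The capsule

Let $\mathcal E$ be the region bounded by the ellipse $\{\zeta+1/(2\zeta):|\zeta|=1\}$. Let $t$ be arclength on the ellipse, $\mathbf t$ the unit tangent, $n$ the outer normal, $k(t)$ the curvature, and $s$ the signed distance, negative inside. Put $\jmath:=1+sk$. The parallel curves have curvature $k_s:=k/\jmath$. We call $\{-\eta\le s\le0\}$ the *collar* and the rest of $\mathcal E$ the *core*.

**Lemma 2.2.** *For small $\eta>0$ there are a smooth solution for $\mu=1$ on the closed core with traction $k_sn$, and a smooth function $\psi$ on the collar. Their displacements have the same normal component on $\{s=-\eta\}$, and the strain of $\psi$ is $e\,(\mathbf t\otimes\mathbf t-n\otimes n)$ with $e>0$.*

**Proof.** The traction $k_sn=-\jmath^{-1}\partial_t\mathbf t$ has zero total force and torque, so the core problem is solvable. Its solution is not rigid, because $k$ is not constant. Its normal displacement $\alpha$ therefore satisfies $\int k\alpha\,dt=\int2|\epsilon|^2>0$. Hence there is a periodic $\beta$ for which $(\beta_t+k\alpha)/\jmath$ is a positive constant on $\{s=-\eta\}$. With these Cauchy data, solve the strictly hyperbolic system
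$$\alpha_s=-(\beta_t+k\alpha)/\jmath,\qquad \beta_s=-(\alpha_t-k\beta)/\jmath .$$
It says that $\alpha n+\beta\mathbf t$ is solenoidal and has the stated strain with $e=(\beta_t+k\alpha)/\jmath$. Its flux vanishes, so it has a single-valued $\psi$. As $\eta\to0$, the suitably normalized Cauchy data converge smoothly to those for the ellipse itself. Thus $e>0$ on the whole collar for small $\eta$. $\square$

Fix such an $\eta$ and put $\bar k:=\max k_s$. A smooth function $W(s)$ is *admissible* if $\exp(-\bar ks)W$ is positive and has positive derivative. A primitive $\Phi_W(s)$ of $W$ has stress $k_sW\,n\otimes n+W'\,\mathbf t\otimes\mathbf t$. Consequently $(\Phi_W,\psi)$ solves (2.1) for
$$\mu_W:=\frac{W'-k_sW}{4e}>0.\tag{2.4}$$
The same displacement thus belongs to every admissible $W$. To join this family to other solutions, we use a localized correction in the spirit of Corvino [15].

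**Lemma 2.3.** *Let $R\Subset R^+$ be annuli in the collar bounded by level curves of $s$, and let $m\ge3$. An admissible $W$ can be changed inside $R$, remaining admissible, so that the following holds for some $\delta>0$. Suppose that $(\Phi^*,\psi^*)$ solves (2.1) for $\mu_W$ in $R^+$ and*
$$\|\bar\partial^2(\Phi^*-\Phi_W)\|_{L^2(R^+)}+\|\bar\partial^2(\psi^*-\psi)\|_{L^2(R^+)}<\delta .$$
*Then there is a solution in $R^+$ that equals $(\Phi^*,\psi^*)$ on a prescribed side of $R$ and $(\Phi_W,\psi)$, modulo $\mathcal T\times\mathcal T$, on the other. Its modulus is positive, belongs to $H^m$, and equals $\mu_W$ outside $R$.*

**Proof.** Put $\mathcal A(\Phi,\psi):=\operatorname{Re}(\bar\partial^2\Phi\,\partial^2\psi)$. A pair that is $C^2$-close to $(\Phi_W,\psi)$ solves (2.1) for some positive modulus exactly when $\mathcal A=0$. Let $\mathcal L:H_0^{m+2}(R)^2\to H_0^m(R)$ be the derivative of $\mathcal A$ at $(\Phi_W,\psi)$. We first make $\mathcal L$ surjective.

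The components of $\mathcal L^*\omega$ have principal parts $\operatorname{Re}(\partial^2\psi\,\bar\partial^2\omega)$ and $\operatorname{Re}(\partial^2\Phi_W\,\bar\partial^2\omega)$. These determine $\bar\partial^2\omega$, since $\partial^2\Phi_W=-2i\mu_W\partial^2\psi\neq0$. By (2.3),
$$\|\omega\|_{H^{-m}}\le C\big(\|\mathcal L^*\omega\|_{H^{-m-2}}+\|\omega\|_{H^{-m-1}}\big).$$
So $\mathcal L$ has closed range, and $\ker\mathcal L^*$ is finite dimensional and consists of smooth functions. The same holds on any smaller annulus.

With $v:=\omega(W'-k_sW)$, the equation $\mathcal L^*\omega=0$ reads
$$\operatorname{div}\operatorname{div}\big(\omega e\,(n\otimes\mathbf t+\mathbf t\otimes n)\big)=0,\qquad \operatorname{div}\operatorname{div}\big(v\,(\mathbf t\otimes\mathbf t-n\otimes n)\big)=0.\tag{2.5}$$
The second equation is strictly hyperbolic with time variable $s$ and does not involve $W$. The first is $\partial_t(\jmath^{-1}\partial_s(\jmath\omega e))=0$, so
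$$\jmath\omega e=f_0(s)+k(t)f_1(s)+f_2(t).$$
Given $t_1,t_2,t_3$ with distinct curvatures, choose $c_i\ne0$ with $\sum c_i=\sum c_ik(t_i)=0$. Then
$$\sum_{i=1}^3c_i\,\frac{(\jmath ev)(s,t_i)}{W'(s)-k_s(t_i)W(s)}\quad\text{is independent of }s.\tag{2.6}$$

Keep $W$ fixed on the inner half of $R$, and let $\mathcal K$ be the kernel of $\mathcal L^*$ there. For $\omega\in\mathcal K$, continue $v$ to $R$ by the hyperbolic equation. Both $v$ and the constant in (2.6) depend linearly on $\omega$ and are unaffected by changes of $W$ on the outer half.

If $\omega\ne0$, then $v$ vanishes on no annulus. So we can choose $(s_0,t_1)$ in the outer half with $v(s_0,t_1)\neq0$. At $s=s_0$, expression (2.6) is a rational function of the number $W'(s_0)$ with a pole. An arbitrarily small change of $W'(s_0)$ therefore violates (2.6) for this $\omega$.

This imposes a nontrivial linear condition on those elements of $\mathcal K$ that extend to $R$. Repeat at new points $s_0$, at most $\dim\mathcal K$ times, keeping the values of $W$ and $W'$ already chosen. The resulting $W$ is admissible, and every element of $\ker\mathcal L^*$ vanishes on the inner half. It then vanishes on $R$ by hyperbolicity. Thus $\mathcal L$ has a bounded right inverse.

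By (2.3) and interior regularity, the two given pairs differ by $O(\delta)$ in $H^{m+2}(R)$ modulo $\mathcal T\times\mathcal T$. Interpolate between them with a cutoff. For the interpolated pair, $\mathcal A$ is $O(\delta)$ in $H_0^m(R)$. Since $\mathcal A$ is bilinear and $H^m(R)$ is an algebra with ideal $H_0^m(R)$, the contraction principle gives a correction of size $O(\delta)$ in $H_0^{m+2}(R)^2$ that makes $\mathcal A$ vanish. The new modulus is $\bar\partial^2\Phi/(2i\bar\partial^2\psi)$, evaluated on the corrected pair. $\square$

A tangential mismatch of displacements can be absorbed by a soft film.

**Lemma 2.4.** *Near a smooth closed curve, let $\mu>0$, $\Phi$ and $\psi$ be smooth up to the curve from each side. Assume that $\Phi\in C^1$, that $\psi\in C^0$, and that the shear traction vanishes on the curve. They can be changed in an arbitrarily thin one-sided neighborhood so that $\mu$ is smooth and positive, $\Phi,\psi\in H^2$, and the defect exceeds the original defect off the curve by an arbitrarily small amount.*

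**Proof.** Use normal coordinates $(s,t)$ and work in $s>0$. Let $\vartheta_1,\vartheta_2$ be smooth on $[0,\infty)$. Take $\vartheta_1(r)=r$ near zero and $\vartheta_1=0$ for $r\ge1$. Take $\vartheta_2(r)=r^2/2$ on $[0,1]$ and $\vartheta_2=0$ for $r\geq 2$.

Subtract from $\psi$ the function $\rho\vartheta_1(s/\rho)$ times the jump of $\partial_s\psi$. Subtract from $\Phi$ the function $\rho^2\vartheta_2(s/\rho)(\sigma_{tt}-\sigma_{nn})|_{s=0+}$. Set $\mu=\rho^2$ for $0<s<\rho$.

In this film $\bar\partial^2\Phi=O(\rho)$ and $\bar\partial^2\psi=O(1/\rho)$. The integrand of the defect is therefore bounded there, and also for $\rho<s<2\rho$. The added defect is $O(\rho)$. For fixed $\rho$, smoothing the jumps of $\mu$ in still thinner layers changes it arbitrarily little. $\square$

### 2.3. Proof of theorem 2.1

Take $m=N+2$. Choose $-\eta<s_1<s_2<0$ and annuli $R_1^+\Subset\{-\eta<s<s_1\}$ and $R_2^+\Subset\{s_2<s<0\}$. Choose admissible $W_1,W_2$ with $W_1(-\eta)=W_2(0)=1$, such that lemma 2.3 applies to $W_i$ on an annulus $R_i\Subset R_i^+$.

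*Step 1: joining the core.* The core solution and $(\Phi_{W_1},\psi)$ have the same traction and normal displacement on $\{s=-\eta\}$. After affine normalization of the potentials, lemma 2.4 applies on the collar side. Solve the Dirichlet problem for the resulting modulus in the region enclosed by $\{s=s_1\}$.

By (2.2), the solution is as close as we wish to $(\Phi_{W_1},\psi)$ on $R_1^+$. Lemma 2.3 now gives an exact solution in this region, with a positive $C^N$ modulus $\mu^{\rm in}$ that equals one in the core. Near $s=s_1$ the solution is $(\Phi_{W_1},\psi)$. We denote its stream function, extended over the collar, again by $\psi$.

*Step 2: the family.* For large $\Lambda$ and $c\in\{1/K,K\}$, there is an admissible $W^c$ equal to $cW_1$ for $s\le s_1$ and to $\Lambda W_2$ for $s\ge s_2$. Interpolate affinely in $c$. Define $\tilde\mu_c:=c\mu^{\rm in}$ inside $\{s=s_1\}$ and $\tilde\mu_c:=\mu_{W^c}$ in the rest of $\mathcal E$.

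The same $\psi$ is a solution for every $\tilde\mu_c$. In the core, $\tilde\mu_c=c$. For $s\ge s_2$, the modulus $\Lambda\mu_{W_2}$ and the stress are independent of $c$.

*Step 3: an exterior solution.* We use Richardson's elliptic bubble [16]. Write $x=\zeta+1/(2\zeta)$ with $|\zeta|\ge1$, and put $\chi:=\zeta-1/(2\zeta)$. Let $H$ be the bounded holomorphic function with $\operatorname{Re}H=1/(2|\chi|)$ on $|\zeta|=1$ and $h_0:=H(\infty)$ real. Then $H$ is even and $h_0>0$. Define
$$F=\Phi^{\rm ex}-2i\psi^{\rm ex}:=\big(\bar x-1/\zeta-\zeta/2\big)\chi H .$$
Since $\bar\partial^2F=0$, this is a solution for $\mu=1$. On the ellipse $F=0$ and $n=\chi/|\chi|$, so $\partial_nF=2|\chi|H$. Hence $\psi^{\rm ex}=\Phi^{\rm ex}=0$ and $\partial_n\Phi^{\rm ex}=1$ there. At infinity,
$$F=F_\infty+F_1,\qquad F_\infty=h_0(|x|^2-x^2/2),\qquad \nabla^jF_1=O(|x|^{-j}).$$
Thus the remote strain is uniform and nonzero.

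Inside $\mathcal E$, divide the solution for $\tilde\mu_1$ by $\Lambda$. For $s\geq s_2$ it becomes $(\Phi_{W_2},\psi/\Lambda)$, and its traction on the ellipse matches that of $F$. Extend $\psi$ smoothly to the exterior with compact support, and add $\psi/\Lambda$ to $\psi^{\rm ex}$. This makes the stream function continuous and creates a defect $O(\Lambda^{-2})$.

Apply lemma 2.4 on the exterior side. We obtain a $C^N$ modulus $\hat\mu$ on $\mathbb R^2$, equal to $\tilde\mu_1$ in $\mathcal E$ and to one far away. We also obtain a pair $\hat F=\hat\Phi-2i\hat\psi$, equal to $F$ far away, with defect at most $C\Lambda^{-2}$. Here $C$ is independent of $\Lambda$.

*Step 4: the given load.* Since $u_0$ is analytic and not rigid, its strain is nonzero at some point of $U$. Translate, rotate and multiply the load by a constant so that this point is the origin and the strain there is that of $F_\infty$. Modulo $\mathcal T+i\mathcal T$, the complex potential of $u_0$ in $U$ is then $F_\infty+F_2$, where $\bar\partial^2F_2=0$ and $F_2=O(|x|^3)$.

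For small $r$, take the modulus $\hat\mu(x/r)$. Add to the potential of $u_0$ the function $r^2(\hat F-F_\infty)(x/r)$, multiplied by a fixed cutoff in $U$ that equals one near the origin. The resulting pair satisfies the boundary conditions. For fixed $\hat\mu$, both $F_2$ and the cutoff contribute $O(r^4)$ to the defect. So the total is at most $Cr^2\Lambda^{-2}$ for small $r$.

Let $(\Phi^*,\psi^*)$ be the true solution for this modulus, rescaled by $f\mapsto r^{-2}f(r\,\cdot)$. On $R_2^+$ the modulus is $\Lambda\mu_{W_2}$. For $r$ small enough, (2.2) gives
$$\|\bar\partial^2(\Phi^*-\Phi_{W_2})\|^2_{L^2(R_2^+)}+\|\bar\partial^2(\Lambda\psi^*-\psi)\|^2_{L^2(R_2^+)}\le C/\Lambda .$$
The threshold in lemma 2.3 depends on $W_2$ but not on $\Lambda$. Choose $\Lambda$ large and glue in $R_2$, keeping the true solution outside and the solution of step 2 inside.

The result solves the boundary value problem exactly. By step 2, we may replace $\tilde\mu_1$ by $\tilde\mu_c$ inside $\{s=s_2\}$ without changing the displacement anywhere or the stress outside that curve. The set $D$ is the scaled core. $\square$

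## 3. Identification by total variation

From now on $d\in\{2,3\}$, and $\Omega$ is any imaging window in which (1.1) holds. Nothing is known on its boundary. Write $TV(\ell):=|D\ell|(\Omega)$, fix any upper bound $M$ for the contrast, and put
$$A:=\{\ell\in BV(\Omega):1\le\ell\le M\}.$$

A nonconstant $\mu\in A$ is an *inclusion modulus* if $D\mu$ is concentrated on the jump set $J_\mu$ and the smaller trace equals one $\mathcal H^{d-1}$-almost everywhere on $J_\mu$. Examples are all two-phase media of finite perimeter, suitably scaled, and separated stiff inclusions of different moduli.

The inclusions are *visible* if, at almost every point of $J_\mu$, the strain has two different limits in $L^1$ mean on the half-balls determined by the normal $n$.

On a smooth interface where $\mu$ jumps from $1$ to $K$, let $\tau$ be the tangential part of $\sigma n$. It is the same on both sides. The strain jumps by $(K^{-1}-1)\operatorname{sym}(\tau\otimes n)$, so visibility means that $\tau\ne0$ almost everywhere.

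**Theorem 3.1.** *Let $u$ solve (1.1) for an inclusion modulus $\mu$ with visible inclusions. Then $\mu$ is the unique solution of the convex problem*
$$\min\{TV(\ell):\ell\in A,\ \ell\text{ fits }u\}.$$

**Proof.** Let $\ell\in A$ fit $u$. At almost every point of $J_\mu$ it has traces $\ell^\pm$ with respect to $n$ [17, theorem 3.77]. Blow up at such a point. Let $E^\pm$ be the limits of the strain and $\gamma^\pm$ the tangential parts of $E^\pm n$.

The piecewise constant limit is a trace-free symmetric gradient. Hence $E^+-E^-=\operatorname{sym}(c\otimes n)$ with $c\perp n$, and visibility gives $\gamma^+\ne\gamma^-$. Testing the limiting equations with smooth solenoidal fields gives
$$\ell^+\gamma^+=\ell^-\gamma^-,\qquad\mu^+\gamma^+=\mu^-\gamma^-.$$
Therefore $\ell^+/\ell^-=\mu^+/\mu^-$. Orient $n$ so that $\mu^-=1$. Then
$$TV(\ell)=\int_{J_\mu}\ell^-(\mu^+-1)\,d\mathcal H^{d-1}+|D\ell|(\Omega\setminus J_\mu)\ge TV(\mu).$$
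Equality forces $\ell^\pm=\mu^\pm$ and $D\ell=D\mu$, and hence $\ell=\mu$. $\square$

Visibility is typical for each fixed experiment.

**Proposition 3.2.** *Prescribe a nonrigid boundary displacement with zero flux. Let $D$ be a bounded Lipschitz domain whose boundary is smooth off a closed $\mathcal H^{d-1}$-null set. For almost every rigid motion $T$ with $T\overline D\subset\Omega$, the inclusion of $\mu=1+(K-1)1_{TD}$ is visible for all but countably many $K>1$.*

**Proof.** The strain for $K=1$ is analytic, trace-free and almost everywhere nonzero. The eigenvectors of a nonzero trace-free matrix form a null subset of the sphere. By Fubini's theorem, for almost every $T$ the shear $\tau_K$ at $K=1$ is therefore nonzero almost everywhere on $\partial(TD)$.

The transmission problem and its local estimates extend to complex $K$ with $\operatorname{Re}K>0$. So $\tau_K(y)$ is analytic in $K$ at each smooth boundary point. Almost every $y$ thus lies in only finitely many of the sets $\{\tau_K=0\}$ as $K$ ranges over a compact interval. It follows that only countably many of these sets have positive measure. $\square$

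**Example 3.3.** The data alone need not determine even a circular inclusion. For the unit disc of modulus $K$ under a suitably normalized uniform remote strain, polar coordinates give
$$\sigma e_r=P(r)\cos2\theta\,e_r-T(r)\sin2\theta\,e_\theta .$$
With $k=(K-1)/(K+1)$, we have $P=T=1+k$ inside, and
$$P=1+4kr^{-2}-3kr^{-4},\qquad T=1-2kr^{-2}+3kr^{-4}>0$$
outside. Define $G$ by $G'/G=2P/(rT)$ and $G=r^2$ inside. Define $H$ by $H'=2G/(rT)$ and $H(0)=0$. Then $H\sigma-G\cos2\theta\,I$ is divergence-free, so $\mu(1+cH)$ fits $u$ for every $c\ge0$.

**Example 3.4.** The condition on the smaller trace cannot be dropped. On $(0,1)\times(0,9)$, let $\mu$ equal $1,2,6$ in three consecutive layers of height three. Let $u=(f(x_2),0)$ with $\mu f'=1$. The stress is a constant shear, and the line $x_1+x_2=5$ is a principal line. Halving $\mu$ above it gives an $\ell\in A$ that fits $u$, with $TV(\ell)=3+\sqrt2<5=TV(\mu)$.

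## 4. A Lipschitz stability estimate

We now make two assumptions.

**(H1)** The modulus $\mu\in A$ is locally constant off a nonempty compact $C^\infty$ hypersurface $\Gamma\subset\Omega$. Across each component of $\Gamma$ it jumps from $1$ to some $K>1$.

**(H2)** The zero set $Z$ of $\tau$ consists of finitely many points and, if $d=3$, disjoint smooth closed curves, and $|\tau|\ge c\operatorname{dist}(\cdot,Z)$. At each $x_0\in Z$, with $E:=\epsilon(u)(x_0)$, some vector $\nu$ tangent to $\Gamma$ and normal to $Z$ satisfies $(E-(n\cdot En)I)\nu\ne0$.

At an isolated zero, the last condition just says that $E\ne0$.

**Theorem 4.1.** *Under (H1) and (H2), there are $c>0$ and finitely many compactly supported $w_1,\dots,w_N\in L$ such that*
$$c\,\|\ell-\mu\|_{L^1(\Omega)}\le TV(\ell)-TV(\mu)+\sum_{j=1}^N|a(\ell,u,w_j)|\quad\text{for every }\ell\in A.\tag{4.1}$$
*Moreover, $\|\nabla w_j(\cdot+v)-\nabla w_j\|_{L^2}\le C|v|^{1/4}$ for $|v|\le1$.*

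### 4.1. Test fields

Let $s$ be the signed distance to $\Gamma$, positive in the inclusions. Let $n=\nabla s$, let $y$ be the nearest point on $\Gamma$, and put $\Gamma_\rho:=\{|s|<\rho\}$. We work in a fixed thin tube $\Gamma_{\rho_0}$, where $K$ is locally constant. Put
$$\theta(r):=(1-|r|)_+,\qquad S:=2\mu\epsilon(u),\qquad F_w:=S:\epsilon(w).$$
For $w\in L$ we have $a(\ell,u,w)=\int\mu^{-1}(\ell-\mu)F_w$.

Let $\Psi\in H^2$ be compactly supported in the tube and orthogonal to $n$. Then
$$w:=\operatorname{div}(\Psi\otimes n-n\otimes\Psi)=\partial_s\Psi-(\operatorname{div}\Psi)n+(\text{terms of order zero in }\Psi)$$
belongs to $L$. Write $\nabla_T$ for derivatives along the level sets of $s$. Since $\operatorname{div}\Psi$ involves only these,
$$F_w=Sn\cdot\partial_s^2\Psi+\big(S-(n\cdot Sn)I\big):\nabla_T\partial_s\Psi+O\big(|\nabla_T^2\Psi|+|\nabla\Psi|+|\Psi|\big).\tag{4.2}$$

*Shear layers.* Let $Y$ be a smooth tangent field on $\Gamma$, and let $\Theta'=\theta$. Take $\Psi=\rho\,\Theta(s/\rho)Y(y)$, times a fixed cutoff in $s$. Then
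$$F_w=\rho^{-1}\theta'(s/\rho)\,\tau\cdot Y+O(1_{\Gamma_\rho}+\rho).\tag{4.3}$$

*Fields at the zeros.* Near $Z$, put $\varrho:=\operatorname{dist}_\Gamma(y,Z)^2$ and $t:=(s^2+\varrho)^{1/2}$. The function $t^2$ is smooth, and on $Z$ its Hessian is twice the projection onto the normal space of $Z$. That space has dimension at least two. Hence
$$|\nabla t|=1+O(t),\qquad t\Delta t\ge1-O(t),\qquad\partial_st=s/t.\tag{4.4}$$

**Lemma 4.2.** *Each $x_0\in Z$ has a smooth cutoff $\phi\ge0$ on $\Gamma$, with $\phi(x_0)>0$, for which the following holds. For small $r$ there is $w\in L$ supported in $\{t\le2r\}$ such that*
$$|F_w|\le C,\qquad-\operatorname{sign}(s)F_w\ge c\phi(y)-Cr\quad\text{on }\{t<r\},$$
*with $c,C>0$ independent of $r$. This field satisfies the translation estimate in theorem 4.1.*

**Proof.** Let $E':=E-(n\cdot En)I$ at $x_0$. The vector $E'\nu$ is tangent to $\Gamma$; extend it to a tangent field $Y_1$. Choose a smooth $\varphi$ that vanishes on $Z$ and has gradient $\nu$ at $x_0$. For a suitable small $\lambda$, the field $Y:=\tau+\lambda\varphi Y_1$ satisfies
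$$|Y|\le C\sqrt\varrho,\qquad \tau\cdot Y\ge c\varrho,\qquad e:=E':\nabla_TY(x_0)\ne0,$$
where the first two inequalities hold near $x_0$.

Let $\beta$ be the continuous function that is affine on the interval between $0$ and $\eta_0\operatorname{sign}e$ and equals the sign function outside it. Let $B$ be its primitive with $B(0)=0$. With $\eta:=s/\varrho$, put
$$\Psi:=\phi(y)\,Y(y)\,\varrho\,B(\eta).$$
The functions $B-\eta\beta$ and $\eta^2\beta'$ are bounded. Differentiation therefore gives $|\Psi|\le Ct^2$ and $|\nabla\Psi|+|\nabla_T^2\Psi|\le Ct$. By (4.2),
$$F_w=\phi\Big[\beta'(\eta)\big(\tau\cdot Y/\varrho+O(|\eta|)\big)+2\mu\beta(\eta)\big(e+o(1)\big)\Big]+O(t),$$
where $o(1)$ is small if the support of $\phi$ is small and $|s|$ is small.

Where $\beta'=0$, the bracket has the sign of $es$. Where $\beta'=2/\eta_0$, we have $es>0$, and the bracket is positive if $\eta_0$ is small. In both cases it is bounded and bounded away from zero. Multiply $\Psi$ by $-\operatorname{sign}e$ and by a cutoff in $t/r$. The additional terms in $F_w$ are bounded uniformly in $r$, by the estimates for $\Psi$ and $\nabla\Psi$.

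It remains to check regularity, for fixed $r$. Outside the horn $\{\beta'(\eta)\ne0\}$, the field $\Psi$ has bounded derivatives of every order. Inside it,
$$|\nabla^2\Psi|\le C\varrho^{-1/2},\qquad|\nabla^3\Psi|\le C\varrho^{-1}.$$
The horn has thickness $\eta_0\varrho$ and $\nabla\Psi$ is continuous, so $\Psi\in H^2$.

For a translation of length $h$, the part of the horn with $\varrho\le Ch$ contributes $O(h^{1/2})$ to the squared $L^2$ difference of $\nabla w$. The remaining points within distance $h$ of its walls contribute at most $Ch\int_{\{\varrho>h\}}\varrho^{-1}dy\le Ch^{1/2}$. All other points contribute $O(h^{3/2})$. $\square$

Shear layers have piecewise smooth gradients, so they also satisfy the translation estimate.

### 4.2. Proof of theorem 4.1

Put $\mathcal X(\ell):=TV(\ell)-TV(\mu)$. Let $\xi$ be Lipschitz and compactly supported, with $|\xi|\le1$ and $\xi=n$ on $\Gamma$. From $TV(\ell)\ge\int\xi\cdot D\ell+\int(1-|\xi|)|D\ell|$ we get
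$$\int(1-|\xi|)\,|D(\ell-\mu)|\le\mathcal X(\ell)+\int(\ell-\mu)\operatorname{div}\xi.\tag{4.5}$$

In the tube, the coarea formula gives $|D\ell|=|D\min(\ell,K)|+|D(\ell-K)_+|$. Bounding the first term from below with $\xi=\theta(s/\rho_0)n$ gives
$$\|(\ell-K)_+\|_{BV(\Gamma_{\rho_0})}\le\mathcal X(\ell)+C\|\ell-\mu\|_{L^1}.\tag{4.6}$$

The argument below uses only countably many test fields, since $\rho$ and $r$ may be dyadic. Enumerate them as $v_1,v_2,\dots$. If the theorem fails, there are $\ell_i\in A$, with $d_i:=\|\ell_i-\mu\|_{L^1}>0$, such that
$$\mathcal X(\ell_i)+i\sum_{j\le i}|a(\ell_i,u,v_j)|<d_i/i .$$
Put $m_i:=(\ell_i-\mu)/d_i$ and $g_i:=m_i/\mu$. By (4.6), $\mathcal X(\ell_i)\ge-Cd_i$. Hence $\int g_iF_{v_j}\to0$ for every $j$. Also $\limsup\mathcal X(\ell_i)/d_i\le0$, and $m_i\ge0$ in the background.

By (4.5) with $\xi=\theta(s/\rho)n$, the $m_i$ are bounded in $BV(\Omega\setminus\overline{\Gamma_\rho})$ for each $\rho$. Pass to a subsequence that converges in $L^1$ on each of these sets to some $m=\mu g\in L^1(\Omega)$. We may assume that $|g_i|\,dx\rightharpoonup|g|\,dx+\lambda$, with a measure $\lambda\ge0$ on $\Gamma$.

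*Step 1: no mass concentrates on $\Gamma$.* In the tube,
$$-\operatorname{sign}(s)\,g_i=|g_i|-2(g_i)_+1_{\{s>0\}}.$$
By (4.6), the last term is bounded in $L^{d/(d-1)}$ and cannot concentrate. Suppose that a test field satisfies $-\operatorname{sign}(s)F_w\ge G$ near $\Gamma$, with $G$ bounded and lower semicontinuous. Split $\int g_iF_w$ into a thin tube and its complement. Letting $i\to\infty$ and then shrinking the tube gives
$$\int G\,d\lambda\le-\int gF_w .$$

Apply this to (4.3) with $Y=\tau$, multiplied by $\rho$. Letting $\rho\to0$ gives $\int|\tau|^2d\lambda=0$, so $\lambda$ is carried by $Z$. Lemma 4.2 then gives
$$c\int\phi\,d\lambda\le Cr+C\int_{\{t\le2r\}}|g|\longrightarrow0 .$$
Finitely many such $\phi$ cover $Z$, so $\lambda=0$.

Thus $m_i\to m$ in $L^1(\Omega)$. In particular $\|m\|_{L^1}=1$, $m\ge0$ in the background, and $\int gF_{v_j}=0$ for all $j$. By lower semicontinuity in (4.5),
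$$\int_{\Omega\setminus\Gamma}(1-|\xi|)|Dm|\le\int m\operatorname{div}\xi.\tag{4.7}$$

*Step 2: the interface away from $Z$.* Let $\chi$ be smooth, with values in $[0,1]$, zero near $Z$ and equal to one outside a small neighborhood of $Z$. Use (4.3) with $Y=K\chi\tau/|\tau|^2$ on one component of $\Gamma$ and $Y=0$ on the others. Since $g\in L^1$,
$$\rho^{-1}\int Kg\chi\,\theta'(s/\rho)\longrightarrow0\quad\text{as }\rho\to0,\tag{4.8}$$
separately around each component.

Now take $\xi=[\chi\theta(s/\rho)+1-\chi]\,n$ in (4.7). In the tube, $m=Kg-(K-1)m1_{\{s<0\}}$, and $\theta'(s/\rho)=1$ for $-\rho<s<0$. By (4.8),
$$\int_{\Omega\setminus\Gamma}\chi|Dm|+\limsup_{\rho\to0}\frac1\rho\int_{\{-\rho<s<0\}}(K-1)\chi m\le\int|m|\big(|\nabla\chi|+C(1-\chi)\big).$$

Let $\chi_r:=\min(1,t/r)$, extended by one, and put $I_r:=r^{-1}\int_{\{t<r\}}|m|$. Approximate $\chi_r$ by a sequence of such cutoffs that are functions of $t/r$, equal one for $t\ge r$, and have maximal slopes tending to one. Fatou's lemma gives
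$$\int_{\Omega\setminus\Gamma}\chi_r|Dm|+\limsup_{\rho\to0}\frac1\rho\int_{\{-\rho<s<0,\ t\ge r\}}(K-1)m\le(1+Cr)I_r.\tag{4.9}$$

*Step 3: a Hardy inequality at $Z$.* Let $X$ be the field $\min\{t/r,(r/t)^{1/2}\}\nabla t$, multiplied by a fixed cutoff in $t$ with small support. By (4.4),
$$\operatorname{div}X\ge(2-Cr)\,r^{-1}1_{\{t<r\}}-Cr^{1/2},\qquad|X|\le\tfrac32\chi_r,\qquad|X\cdot n|\le|s|/r .$$
Integrate $|m|$ against the divergence of $(1-\theta(s/\rho))X$ and let $\rho\to0$. The term from the cutoff vanishes by the last bound. Using (4.9), we obtain
$$(2-Cr)I_r\le\tfrac32\int_{\Omega\setminus\Gamma}\chi_r|Dm|+Cr^{1/2}\le\tfrac32(1+Cr)I_r+Cr^{1/2}.$$
Therefore $I_r\to0$.

The first term in (4.9) now shows that $m$ is locally constant off $\Gamma$. The second shows that $m=0$ in the background, each component of which borders $\Gamma$. By (4.8), $g$ does not jump across any component of $\Gamma$. Hence $m=0$, which contradicts $\|m\|_{L^1}=1$. $\square$

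### 4.3. Generic loads

**Proposition 4.3.** *Under (H1), condition (H2) holds for an open dense set of boundary displacements with zero flux in $H^{1/2}(\partial\Omega)^d$.*

**Proof.** Fix $y\in\Gamma$. We claim that the inner limit of the strain at $y$ takes every trace-free symmetric value as the load varies.

For a flat interface, piecewise affine solutions realize every value. Rescale a small ball $B$ centered at $y$ to the unit ball, and use their boundary values. The resulting solutions converge in $H^1$ as the radius shrinks. By the uniform transmission estimates, their inner strains at $y$ converge too. So the claim holds for solutions in a small ball $B$.

These are limits in $L^2(B')$ of solutions in $\Omega$, for a smaller concentric ball $B'$. Indeed, let $f\in L^2(B')^d$ be orthogonal to all global solutions. The solution with force $f$ and zero boundary displacement then has zero traction, after normalization of its pressure. Extension by zero and analyticity, applied across $\partial\Omega$ and then across pieces of $\Gamma$, show that it vanishes outside $B'$. Hence $f$ is orthogonal to every solution in $B$. The local estimates upgrade this approximation to the strain at $y$, which proves the claim.

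By compactness, one finite-dimensional space of loads realizes all strains at every $y\in\Gamma$. By Sard's theorem, almost every perturbation in this space makes $\tau$ transversal to the zero section and the inner strain nowhere zero on $\Gamma$. The latter uses $d-1<d(d+1)/2-1$. These two properties are open and imply (H2). $\square$

## 5. Modified output least squares and finite-dimensional approximation

Let the data $z\in H^1(\Omega)^d$ satisfy $\|\epsilon(z-u)\|_{L^2}\le\delta$. We consider two settings.

- For $h=0$, put $V_h=V$, $Q_h=Q$ and $A_h=A$.
- For $h>0$, let $\Omega$ be polyhedral, with a quasi-uniform simplicial mesh of size $h$. Let $V_h\subset V$ be a Lagrange space, and let $A_h$ consist of the continuous piecewise linear elements of $A$. Let $Q_h$ be any finite element space containing either the piecewise constants or the continuous piecewise linears.

In particular, equal-order elements are allowed.

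We take the boundary displacement from the data. Given $\varepsilon>0$ and $\ell\in A$, find $u_\varepsilon\in z+V_h$ and $p_\varepsilon\in Q_h$ such that
$$a(\ell,u_\varepsilon,v)+b(v,p_\varepsilon)=0\quad\text{for every }v\in V_h,\tag{5.1a}$$
$$b(u_\varepsilon-z,q)-\varepsilon\int_\Omega p_\varepsilon q=0\quad\text{for every }q\in Q_h.\tag{5.1b}$$
The MOLS functional of [1], with zero pressure datum, is
$$J(\ell):=\tfrac12a(\ell,u_\varepsilon-z,u_\varepsilon-z)+b(u_\varepsilon-z,p_\varepsilon)-\tfrac\varepsilon2\|p_\varepsilon\|^2 .$$

Let $\Pi$ be the $L^2$ projection onto $Q_h$. Eliminating $p_\varepsilon$ gives
$$J(\ell)=\max_{v\in V_h}\Big\{a(\ell,z,v)-\tfrac12a(\ell,v,v)-\tfrac1{2\varepsilon}\|\Pi\operatorname{div}v\|^2\Big\}\ge\|\epsilon(u_\varepsilon-z)\|^2.\tag{5.2}$$
Thus $J$ is convex and lower semicontinuous in $L^1$ on $A$. For $\kappa>0$, the functional $J+\kappa\,TV$ has a minimizer $\ell_\kappa$ on $A_h$.

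Two bounds follow from (5.2). First, (1.1a) gives $a(\ell,z,v)=a(\ell,z-u,v)+a(\ell-\mu,u,v)-b(v,p)$, and so
$$J(\ell)\le C\big(\delta^2+\varepsilon+\|(\ell-\mu)\epsilon(u)\|^2+\|p-\Pi p\|^2\big).\tag{5.3}$$
Second, inserting multiples of $v\in V_h$ gives
$$|a(\ell,z,v)|^2\le C\,J(\ell)\big(\|v\|_V^2+\varepsilon^{-1}\|\operatorname{div}v\|^2\big).\tag{5.4}$$

**Theorem 5.1.** *Under the hypotheses of theorem 3.1, let $h=0$, $\kappa\to0$ and $(\delta^2+\varepsilon)/\kappa\to0$. Then $\ell_\kappa\to\mu$ in $L^1(\Omega)$. Up to a constant pressure, the computed stress $2\ell_\kappa\epsilon(u_\varepsilon)+p_\varepsilon I$ converges to $\sigma$ in $L^2(\Omega)$, and its traction converges in $H^{-1/2}(\partial\Omega)$.*

**Proof.** Comparison with $\mu$ and (5.3) give $J(\ell_\kappa)\to0$ and $\limsup TV(\ell_\kappa)\le TV(\mu)$. By (5.4), every $L^1$ cluster point fits $u$. It equals $\mu$ by theorem 3.1.

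By (5.2) and dominated convergence, $\ell_\kappa\epsilon(u_\varepsilon)\to\mu\epsilon(u)$ in $L^2$. The pressures converge modulo constants by Nečas' inequality. Both stresses are divergence-free, so their normal traces converge. $\square$

**Theorem 5.2.** *Assume (H1) and (H2), and let $\nabla u$ and $p$ be Lipschitz on each component of $\Omega\setminus\Gamma$. If $\delta+h^{1/4}\le\kappa\le1$ and $\varepsilon=\kappa^2$, then*
$$\|\ell_\kappa-\mu\|_{L^1(\Omega)}\le C\kappa ,$$
*with $C$ independent of $z,\delta,h,\kappa$.*

**Proof.** We may assume that $\kappa$ is small. Replace each jump of $\mu$ by a smooth monotone profile in $s/\kappa^2$, and take the nodal interpolant if $h>0$. Since $h\le\kappa^4$, the resulting $\mu_h\in A_h$ satisfies
$$\|\mu_h-\mu\|_{L^2}^2\le C\kappa^2,\qquad TV(\mu_h)\le TV(\mu)+C(\kappa^2+h/\kappa^2).$$
Also $\|p-\Pi p\|^2\le Ch$. Minimality and (5.3) give
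$$J(\ell_\kappa)+\kappa\,\mathcal X(\ell_\kappa)\le C\kappa^2 .$$

Mollifying $w_j$ at scale $h$ and interpolating gives $w_{j,h}\in V_h$ with $\|w_j-w_{j,h}\|_V\le Ch^{1/4}$, by the translation estimate. In particular, $\|\operatorname{div}w_{j,h}\|^2\le C\varepsilon$. By (5.4),
$$|a(\ell_\kappa,u,w_j)|\le C\big(J(\ell_\kappa)^{1/2}+\kappa\big).$$
Theorem 4.1 now yields
$$c\,\|\ell_\kappa-\mu\|_{L^1}\le C\kappa-J(\ell_\kappa)/\kappa+CJ(\ell_\kappa)^{1/2}\le C\kappa.\qquad\square$$

**Remark 5.3.** For $h=0$ and $\kappa=\delta$, the error is $O(\delta)$, and no method can do better. Changing the contrast by $\delta$, with the same boundary displacement, changes $u$ by $O(\delta)$ in $H^1$ and changes $\mu$ by a fixed multiple of $\delta$ in $L^1$.

## 6. Concluding remarks

In the plane, one displacement field with complete boundary data can leave the stiffness of an inclusion undetermined, whatever the nontrivial load. For visible constant inclusions in a softer uniform background, total variation removes the ambiguity and makes boundary data unnecessary.

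Several questions remain. The capsule of theorem 2.1 has large contrast, and we do not know whether contrast close to one is possible. We have not constructed a compactly supported three-dimensional analogue, nor decided whether two independent loads always suffice in the plane. The constant in theorem 4.1 comes from a compactness argument and is not explicit. Finally, example 3.4 shows that general multiphase media need a different regularizer.
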